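# Identifiable Effects with Arbitrary Galois Groups in Linear Structural Causal Models with at Most Two Parents per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural causal model whose directed edges form a tree, every causal effect with finitely many solutions can be computed from the covariances with at most one square root. We show that no restriction of this kind survives if a node may have two parents. Every finite transitive permutation group is the Galois group of a generically identifiable effect in an acyclic model with at most two parents per node and no directed path of more than two edges. Here identifiable means that this effect has a unique real solution; some auxiliary effects of the model have two. Hence an identifiable effect need not have any formula by radicals. Neither of the two bounds can be lowered. For the same class of models, we obtain graphs that are generically identifiable as a whole but not rationally identifiable, and we show that distinguishing one from two solutions of an effect is at least as hard as graph isomorphism. Finally, in an acyclic model with $k$ directed edges beyond a tree, an effect with finitely many complex solutions has at most $2^{k+1}$, and the full symmetric group of this degree occurs. So such effects always have formulas by radicals for $k\le 1$, but not always for $k=2$.

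## 1 INTRODUCTION

A linear structural causal model (SCM) describes random variables $V_i$ by equations
$$V_i=\sum_j\lambda_{ji}V_j+\varepsilon_i ,$$
where the errors $\varepsilon_i$ have mean zero and covariance matrix $\Omega=(\omega_{ij})$ (Bollen, 1989; Pearl, 2009). A mixed graph specifies which parameters may be nonzero. A directed edge $j\to i$ carries the coefficient, or direct effect, $\lambda_{ji}$. A bidirected edge $i\leftrightarrow j$ carries $\omega_{ij}$. We only consider models without directed cycles. With $\Lambda=(\lambda_{ji})$, the covariance matrix of the variables is
$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}. \tag{1}$$

The *identification problem* has two parts: to decide whether $\Sigma$ determines a coefficient for almost all parameter values, and to find a formula for it. Instrumental variables, the half-trek criterion (Foygel et al., 2012), determinantal instruments (Weihs et al., 2018) and auxiliary cutsets (Kumor et al., 2020) solve both parts at once whenever they apply, since they return a rational function of $\Sigma$. Methods from computer algebra search for such functions systematically (García-Puente et al., 2010; Hollering et al., 2026).

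Van der Zander et al. (2022) went beyond rational formulas. If the directed edges form a tree, a cycle of missing bidirected edges yields a quadratic equation, which they solve with a square root. Gupta and Bläser (2024) proved that nothing more is needed: every coefficient of a tree has one, two or infinitely many solutions. The three cases can be distinguished in randomized polynomial time (Gupta and Bläser, 2024; Briefs and Bläser, 2025), and by a graphical criterion in quadratic time (van der Zander, 2027).

Van der Zander et al. (2022) proposed extending their approach to further classes of graphs. This raises the question of which formulas such an extension would need, and whether an identifiable effect always has a closed form. The answer is governed by the *Galois group* of the effect, which permutes its complex solutions. A formula built from arithmetic operations and roots exists if and only if this group is solvable.

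**Our results.** The *in-degree* of a graph is the largest number of parents of a node. Its *depth* is the largest number of edges on a directed path. For in-degree one, the Galois group of a coefficient has at most two elements. For in-degree two and depth two, we prove the following.

- Every finite transitive permutation group is the Galois group of an identifiable coefficient (Theorem 1). So $\Sigma$ can determine an effect uniquely although no formula by radicals computes it. The statement concerns one coefficient; some auxiliary coefficients have two real solutions.
- For every odd $d$, there is a graph in which all coefficients are identifiable, but whose equations have $d$ complex solutions (Corollary 1). Drton (2018) noted that no graph with a unique real solution and several complex ones had been found.
- Deciding whether a coefficient has one or two solutions is at least as hard as graph isomorphism (Corollary 2). So the polynomial-time algorithms for trees extend to two parents only if graph isomorphism has such an algorithm.

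We then determine where these phenomena begin. If an acyclic graph has $k$ directed edges beyond a tree, a coefficient with finitely many complex solutions has at most $2^{k+1}$. This bound is attained with the full symmetric group (Theorem 2). Thus the formulas of Cardano and Ferrari suffice for one additional edge, while two additional edges can rule out radicals. In graphs of depth one, any two solutions of a coefficient are exchanged by some element of its Galois group, whatever the in-degree (Theorem 3). Hence both bounds in Theorem 1 are optimal.

**Relation to earlier methods.** Foygel et al. (2012) found small graphs with more than two solutions by computation. Dörfler et al. (2024) encoded arithmetic in missing bidirected edges to prove that identification from a *given* matrix $\Sigma$ is $\forall\mathbb R$-hard. They left the hardness of the generic problem open. Their encoding chooses the entries of $\Sigma$. This is impossible in the generic problem, where every new edge brings a new arbitrary constant into the equations.

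We therefore describe each solution relative to the true one, as van der Zander (2027) does for trees, and compute with *ratios*, in which these constants cancel. The use of arithmetic gadgets follows the tradition of universality theorems (Mnëv, 1988). Our encoding of a group is a variant of the idea of Frucht (1939). For Galois groups of geometric problems in general, see Harris (1979).

## 2 PRELIMINARIES

Let $\mathcal G=(V,D,B)$ be a mixed graph with acyclic directed edges $D$ and bidirected edges $B$. A pair of distinct nodes that is not in $B$ is a *missing edge*. The *parameters* $\theta$ are the $\lambda_{ji}$ with $j\to i\in D$, the $\omega_{ii}$, and the $\omega_{ij}$ with $i\leftrightarrow j\in B$. Real parameters are required to have a positive definite $\Omega$. A property holds *generically* if it holds for all real parameters outside the zero set of a nonzero polynomial.

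Given $\Sigma$, a matrix $\Lambda'$ supported on $D$ defines residuals $\varepsilon'_i=V_i-\sum_j\lambda'_{ji}V_j$ with covariance matrix
$$\Omega'=(I-\Lambda')^T\,\Sigma\,(I-\Lambda').$$
We call $\Lambda'$ a *solution* if
$$\omega'_{ij}=0\quad\text{for all missing edges }\{i,j\}. \tag{2}$$
For real $\Lambda'$, the matrix $\Omega'$ is positive definite whenever $\Sigma$ is. So the real solutions correspond exactly to the parameters that produce $\Sigma$ (Foygel et al., 2012). The same definitions make sense over any field containing $\mathbb R$, if covariance is read as the bilinear form with Gram matrix $\Sigma$. Throughout, primed quantities belong to a candidate solution and unprimed ones to the true parameters.

A coefficient is *identifiable* if, generically, it has the same value in all real solutions. A graph is identifiable if all its coefficients are.

Now regard the parameters as indeterminates. Let $L=\mathbb R(\theta)$, and let $K\subseteq L$ be the field generated over $\mathbb R$ by the entries $\sigma_{ij}$ of (1). The *degree of $\mathcal G$* is $[L:K]$, and the *degree of a coefficient* $\lambda$ is $[K(\lambda):K]$. These are the generic numbers of complex solutions and of values that $\lambda$ takes in them. Degree one is called *rational identifiability*.

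If $\lambda$ has finite degree, its *Galois group* is that of its minimal polynomial over $K$, viewed as a transitive permutation group on the roots. A *formula by radicals* computes $\lambda$ from the $\sigma_{ij}$ and constants by arithmetic operations and $n$-th roots. By Galois' theorem, it exists if and only if the group is solvable. Case distinctions do not help. If a formula is valid on some open set of parameters, its intermediate results are analytic on a smaller ball, and they generate a radical extension of $K$ that contains $\lambda$.

We use the following standard fact to compute Galois groups.

**Lemma 1.** *Suppose that, for indeterminate parameters, system (2) has finitely many solutions in the algebraic closure $\bar L$. Then $[L:K]$ is finite, and the solutions are exactly the images of $\Lambda$ under the $K$-embeddings $L\to\bar L$.*

*Proof.* We have $L=K(\Lambda)$, so distinct embeddings give distinct solutions. A transcendental extension would have infinitely many embeddings, so $L/K$ is finite. Conversely, let $\Lambda'$ be a solution with parameters $\theta'=(\Lambda',\Omega')$. The field $\mathbb R(\theta')$ contains $K$, whose transcendence degree is the number of parameters. Hence the entries of $\theta'$ are algebraically independent, and $\theta\mapsto\theta'$ defines an embedding that fixes $\Sigma$. ∎

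## 3 BASIC EQUATIONS

We describe our graphs by their directed edges and their missing edges. *Every pair that is not declared missing is joined by a bidirected edge.* In this section, the parameters lie in any field containing $\mathbb R$, and all parameters $\omega_{ij}$ are nonzero. For such a parameter we write
$$\langle\omega_{ij}\rangle=\omega'_{ij}/\omega_{ij}.$$

Some parentless nodes, including two nodes $z_1$ and $z_2$, are designated as *base nodes*. All edges between base nodes are missing.

A *plain node* $u$ is a further node with a *support* $S(u)$. This is a set of base nodes that contains all parents of $u$. The edges between $u$ and the base nodes outside $S(u)$ are missing. A missing edge between two plain nodes is called a *link*.

**Lemma 2.** *The missing edges between base nodes, and those between a plain node and a base node, impose no condition on $\Lambda'$. The coefficients into a plain node $u$ correspond bijectively to arbitrary values $\omega'_{su}$ for the parents $s$ of $u$. For all other base nodes $s$, we have $\omega'_{su}=\omega_{su}$. A link $\{u,v\}$ imposes the equation*
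$$\sum_{s\in S(u)\cap S(v)}\frac{\omega'_{su}\,\omega'_{sv}}{\omega_{ss}}=\sum_{s\in S(u)\cap S(v)}\frac{\omega_{su}\,\omega_{sv}}{\omega_{ss}}. \tag{3}$$

*Proof.* For a base node $s$, we have $\varepsilon'_s=\varepsilon_s=V_s$. For a plain node, $\varepsilon'_u=\varepsilon_u+\sum_st_{su}V_s$ with $t_{su}=\lambda_{su}-\lambda'_{su}$, which is zero unless $s$ is a parent of $u$. The base nodes are uncorrelated, so $\omega'_{su}=\omega_{su}+t_{su}\omega_{ss}$. This gives the first three claims. Moreover,
$$\omega'_{uv}-\omega_{uv}=\sum_s\bigl(t_{su}\omega_{sv}+t_{sv}\omega_{su}+t_{su}t_{sv}\omega_{ss}\bigr)=\sum_s\frac{\omega'_{su}\omega'_{sv}-\omega_{su}\omega_{sv}}{\omega_{ss}} .$$
For a link we have $\omega_{uv}=0$, and only the common support contributes to the sum. ∎

We use the following types of plain nodes, where $c\in\{1,2\}$.

| type | parents | support |
|---|---|---|
| $c$-wire | $z_c$ | $z_c$ |
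| $c$-constant | none | $z_c$ |
| input | $z_1$ | $z_1,z_2$ |
| anchor | none | $z_1,z_2$ |
| junction | $z_1,z_2$ | $z_1,z_2$ |

The *value* of a $c$-wire or $c$-constant $u$ is $\operatorname{val}(u)=\langle\omega_{z_cu}\rangle$. The value of a wire is a free unknown, and the value of a constant is $1$. By (3), a link between two such nodes with the same $c$ imposes
$$\operatorname{val}(u)\operatorname{val}(v)=1. \tag{4}$$

For an input or anchor $i$, let
$$x_i=\omega_{z_1i}/\omega_{z_2i},\qquad x'_i=\omega'_{z_1i}/\omega_{z_2i}.$$
For an anchor, $x'_i=x_i$. For an input, $x'_i$ is a free unknown. Since $\sigma_{z_2i}=\omega_{z_2i}$, it is related to the coefficient into $i$ by
$$\lambda'_{z_1i}=(\sigma_{z_1i}-\sigma_{z_2i}\,x'_i)/\sigma_{z_1z_1}. \tag{5}$$
We assume that the $x_i$ are pairwise distinct, and define
$$\rho_{ij}=\frac{x'_i-x'_j}{x_i-x_j}.$$

Our first gadget puts this ratio on a wire.

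**Lemma 3 (Difference).** *Let $i\ne j$ be inputs or anchors, and let $u$ be a $1$-wire. Add a junction $f$ with links to $i$, $j$ and $u$. The three new equations can be solved for the coefficients into $f$ if and only if $\operatorname{val}(u)=\rho_{ij}\neq0$. In this case the solution is unique.*

*Proof.* After division by $\omega_{z_2i}$, the link $\{f,i\}$ reads
$$\frac{\omega'_{z_1f}}{\omega_{z_1z_1}}\,x'_i+\frac{\omega'_{z_2f}}{\omega_{z_2z_2}}=\frac{\omega_{z_1f}}{\omega_{z_1z_1}}\,x_i+\frac{\omega_{z_2f}}{\omega_{z_2z_2}} .$$
It determines $\omega'_{z_2f}$ from $\omega'_{z_1f}$. Subtracting the same equation for $j$ gives $\langle\omega_{z_1f}\rangle\rho_{ij}=1$. The link $\{f,u\}$ gives $\langle\omega_{z_1f}\rangle\operatorname{val}(u)=1$. ∎

The second gadget multiplies values. It is the only place where a directed path of two edges occurs.

**Definition 1.** For $c=1,2$, let $u_c$ and $v_c$ be $c$-wires or $c$-constants, not necessarily distinct. A *multiplier* on $(u_1,v_1;u_2,v_2)$ consists of seven new nodes:

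- a base node $y$;
- a plain node $p$ with parents $z_1,z_2$ and support $\{z_1,z_2,y\}$;
- a plain node $q$ with parent $y$ and support $\{y\}$;
- for $c=1,2$, a plain node $l_c$ with parents $z_c,y$ and support $\{z_c,y\}$;
- for $c=1,2$, a node $r_c$ with parents $z_c,p$.

Besides the missing edges required for base nodes and plain nodes, it has the following ones for $c=1,2$:
$$\{p,u_c\},\quad\{l_c,v_c\},\quad\{p,l_c\},\quad\{r_c,z_c\},\quad\{r_c,l_c\},\quad\{r_c,q\}.$$

**Lemma 4 (Product).** *These twelve equations can be solved for the eleven coefficients of the multiplier if and only if*
$$\operatorname{val}(u_1)\operatorname{val}(v_1)=\operatorname{val}(u_2)\operatorname{val}(v_2)\neq0 .$$
*In this case the solution is unique.*

*Proof.* By (3), the links $\{p,u_c\}$ and $\{l_c,v_c\}$ say that
$$\langle\omega_{z_cp}\rangle\operatorname{val}(u_c)=1,\qquad\langle\omega_{z_cl_c}\rangle\operatorname{val}(v_c)=1. \tag{6}$$
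So all four values must be nonzero, and then $\omega'_{z_cp}$ and $\omega'_{z_cl_c}$ are determined. The link $\{p,l_c\}$ is a linear equation for $\omega'_{yl_c}$ with the nonzero coefficient $\omega_{yp}/\omega_{yy}$. Thus these six links determine the coefficients into $p$, $l_1$ and $l_2$.

The covariances of $(V_{z_c},V_p)$ with $(V_{z_c},V_y)$ form a triangular matrix with diagonal entries $\omega_{z_cz_c}$ and $\omega_{yp}$. Hence the coefficients into $r_c$ correspond bijectively to the pair $(\omega'_{z_cr_c},\omega'_{yr_c})$. The missing edge $\{r_c,z_c\}$ sets the first entry to zero, and the second remains free. Similarly,
$$\omega'_{pq}=\omega_{pq}+(\lambda_{yq}-\lambda'_{yq})\,\omega_{yp},$$
so we may use $\omega'_{pq}$ in place of the coefficient into $q$.

Consider the submatrices of $\Omega'$ with rows $z_c,p,r_c$ and with columns $z_c,y,l_c$ or $z_c,y,q$:
$$
\begin{pmatrix}\omega_{z_cz_c}&0&\omega'_{z_cl_c}\\ \omega'_{z_cp}&\omega_{yp}&0\\ 0&\omega'_{yr_c}&\omega'_{r_cl_c}\end{pmatrix},
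\qquad
\begin{pmatrix}\omega_{z_cz_c}&0&0\\ \omega'_{z_cp}&\omega_{yp}&\omega'_{pq}\\ 0&\omega'_{yr_c}&\omega'_{r_cq}\end{pmatrix}.
$$
We claim that they have the same determinants as the corresponding submatrices of $\Omega$. The variable $V_{z_{3-c}}$ is uncorrelated with all column variables, so it can be ignored in the rows. Up to multiples of it, $\varepsilon'_p-\varepsilon_p$ is a multiple of $V_{z_c}$, and $\varepsilon'_{r_c}-\varepsilon_{r_c}$ is a combination of $V_{z_c}$ and $\varepsilon_p$. Also, $\varepsilon'_{l_c}-\varepsilon_{l_c}$ and $\varepsilon'_q-\varepsilon_q$ are combinations of $V_{z_c}$ and $V_y$. So the primed matrices arise from the unprimed ones by unitriangular row and column operations, which proves the claim.

The two determinants are
$$\omega_{z_cz_c}\omega_{yp}\,\omega'_{r_cl_c}+\omega'_{z_cl_c}\omega'_{z_cp}\omega'_{yr_c}
\qquad\text{and}\qquad
\omega_{z_cz_c}\bigl(\omega_{yp}\,\omega'_{r_cq}-\omega'_{pq}\omega'_{yr_c}\bigr).$$
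In the true model, $\omega_{r_cl_c}=\omega_{r_cq}=0$. Therefore the remaining equations $\omega'_{r_cl_c}=0$ and $\omega'_{r_cq}=0$ are equivalent to
$$\langle\omega_{z_cl_c}\rangle\langle\omega_{z_cp}\rangle\langle\omega_{yr_c}\rangle=1,\qquad\langle\omega_{pq}\rangle\langle\omega_{yr_c}\rangle=1 .$$
By (6), the first equation says that $\langle\omega_{yr_c}\rangle=\operatorname{val}(u_c)\operatorname{val}(v_c)$. The second can hold for both $c$ if and only if these two products agree, and then it determines $\omega'_{pq}$. ∎

## 4 RATIO SYSTEMS AND GALOIS GROUPS

The two gadgets let us impose any multiplicative relations between the ratios $\rho_{ij}$.

**Definition 2.** A *ratio system* consists of disjoint finite sets $J$, $A$, $T$ and finitely many equations
$$\prod_{\{i,j\}\subseteq J\cup A}\rho_{ij}^{\,e_{ij}}\ \prod_{t\in T}\tau_t^{\,e_t}=1$$
with integer exponents. Given distinct values $x_i$ for $i\in J\cup A$, its unknowns are the $x'_i$ for $i\in J$ and the $\tau_t$, while $x'_a=x_a$ for $a\in A$. A *solution* satisfies all equations and makes every factor with a nonzero exponent nonzero.

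**Proposition 1.** *From a ratio system with exponents in unary, one can construct in polynomial time an acyclic mixed graph of in-degree and depth at most two, with inputs $J$ and anchors $A$, such that the following holds. Let the parameters lie in a field $F\supseteq\mathbb R$, with all parameters $\omega_{ij}$ nonzero and the $x_i$ distinct. Then the solutions of (2) over $F$ correspond bijectively to the solutions of the ratio system over $F$, and corresponding solutions satisfy (5).*

*Proof.* Start with $z_1$, $z_2$, the inputs, the anchors, and one $1$-wire for each $\tau_t$. For each $\rho_{ij}$ that occurs, Lemma 3 provides a $1$-wire with this value.

We evaluate each equation step by step. By (4), a link to a new wire inverts a value. To multiply the values of two $1$-wires $u$ and $v$, add a $2$-wire $w$, a $1$-wire $w^*$, and $c$-constants $o_c$. Place multipliers on $(u,v;w,o_2)$ and on $(w^*,o_1;w,o_2)$. By Lemma 4,
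$$\operatorname{val}(w^*)=\operatorname{val}(w)=\operatorname{val}(u)\operatorname{val}(v).$$
Finally, link the wire that carries the left-hand side to a $1$-constant. This forces its value to be $1$.

Every missing edge of the graph has now been accounted for, either here or in Lemmas 2–4. Given $x'$ and $\tau$, the other coefficients can be chosen if and only if $(x',\tau)$ solves the ratio system, and then in exactly one way. No node has more than two parents, and the longest directed paths have the form $z_c\to p\to r_{c'}$. ∎

For indeterminate parameters, the $x_i$ are algebraically independent. The next lemma makes the inputs interchangeable.

**Lemma 5.** *Let $C\subseteq J$, and choose $|C|$ anchors $a$. The equations*
$$\prod_{i\in C}\rho_{ia}=1\quad\text{for each chosen anchor }a \tag{7}$$
*hold if and only if $(x'_i)_{i\in C}$ is a permutation of $(x_i)_{i\in C}$.*

*Proof.* The equations say that the monic polynomials $\prod_{i\in C}(X-x'_i)$ and $\prod_{i\in C}(X-x_i)$ agree at $|C|$ distinct points. This holds if and only if the polynomials are equal. ∎

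**Theorem 1.** *Let $\Gamma$ be a transitive permutation group on $[d]=\{1,\dots,d\}$. Among the acyclic mixed graphs of in-degree at most two and depth at most two, there is*

*(a) a graph of finite degree with an identifiable coefficient whose Galois group is $\Gamma$;*

*(b) a graph for which $L/K$ is a Galois extension with group $\Gamma$. Generically it has exactly $|\Gamma|$ complex solutions, and all of them are real.*

*If $\Gamma$ is not solvable, the coefficient in (a) has no formula by radicals.*

*Proof.* Let $J$ be the disjoint union of $[d]$ and $\Gamma$. Take the equations (7) for $C=[d]$ and for $C=\Gamma$, together with
$$\prod_{i\in[d]}\ \prod_{\pi\in\Gamma}\rho_{i\pi}^{\ \pi^{-1}(i)}=1. \tag{8}$$
By Lemma 5, a solution has the form $x'_i=x_{\alpha(i)}$ and $x'_\pi=x_{\beta(\pi)}$, for permutations $\alpha$ of $[d]$ and $\beta$ of $\Gamma$. Equation (8) becomes
$$\prod_{i,\pi}\bigl(x_{\alpha(i)}-x_{\beta(\pi)}\bigr)^{\pi^{-1}(i)}=\prod_{i,\pi}\bigl(x_i-x_\pi\bigr)^{\pi^{-1}(i)} .$$
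By unique factorization, this is a polynomial identity if and only if $\beta(\pi)^{-1}(\alpha(i))=\pi^{-1}(i)$ for all $i$ and $\pi$. That means $\beta(\pi)=\alpha\pi$, which is possible exactly if $\alpha\in\Gamma$. There are only finitely many pairs $(\alpha,\beta)$. So, both for indeterminate and for generic real parameters, the solutions are
$$x'_i=x_{\alpha(i)},\quad x'_\pi=x_{\alpha\pi}\qquad(\alpha\in\Gamma). \tag{9}$$

(b) Apply Proposition 1 to this system. All $|\Gamma|$ solutions already lie in the field of the parameters. By Lemma 1, every $K$-embedding of $L$ is therefore an automorphism of $L$. By (9), these automorphisms form a group isomorphic to $\Gamma$.

(a) Add unknowns $\tau_{ij}$ and the equations
$$\rho_{ij}\,\tau_{ij}^{-2}=1\qquad(1\le i<j\le d), \tag{10}$$
and apply Proposition 1. Over $\bar L$, each solution (9) extends in exactly $2^{\binom d2}$ ways. By Lemma 1, the graph has finite degree, and the $K$-conjugates of $(x_1,\dots,x_d)$ are exactly the tuples $(x_{\alpha(1)},\dots,x_{\alpha(d)})$ with $\alpha\in\Gamma$. Since $\Gamma$ is transitive, $x_1$ has the minimal polynomial $\prod_{i\in[d]}(X-x_i)$, with Galois group $\Gamma$. Let $\lambda$ be the coefficient of the edge from $z_1$ to the input $1$. By (5), it is a nonconstant affine function of $x_1$ over $K$, so it has the same Galois group.

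Now take generic real parameters and a real solution. By (10), we have $\rho_{ij}>0$. Thus $x_i<x_j$ implies $x_{\alpha(i)}<x_{\alpha(j)}$ for all $i,j\in[d]$. The only permutation that preserves a linear order on a finite set is the identity. Hence $x'_1=x_1$, and $\lambda$ is identifiable. ∎

In part (a), the wires for the $\tau_{ij}$ have the two real values $\pm1$. Some ambiguity of this kind is unavoidable for even $d$. If a graph of finite degree is identifiable as a whole, its non-real solutions come in conjugate pairs. Its degree is then odd, and so is the degree of every coefficient. All odd degrees occur.

**Corollary 1.** *For every odd $d$, there is an identifiable acyclic mixed graph of degree $d$ with in-degree and depth at most two. For $d\ge3$, it is not rationally identifiable.*

*Proof.* Apply Proposition 1 to the single equation $\tau^d=1$. It has $d$ complex solutions, of which exactly one is real. ∎

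**Corollary 2.** *Given undirected graphs $H_1$ and $H_2$, one can construct in polynomial time an acyclic mixed graph of finite degree, with in-degree and depth at most two, and a coefficient $\lambda$ with the following property. If $H_1\not\cong H_2$, then $\lambda$ is rationally identifiable. If $H_1\cong H_2$, then $\lambda$ has degree two, and both of its values occur in real solutions.*

*Proof.* Let $H$ be the disjoint union of $H_1$ and $H_2$ with two more vertices $h_1,h_2$, where $h_c$ is adjacent to all vertices of $H_c$. Let $J$ be the vertex set of $H$. Take the equations (7) for $C=\{h_1,h_2\}$ and for $C=J\setminus\{h_1,h_2\}$, together with
$$\prod_{\{i,j\}\in E(H)}\rho_{ij}^2=1 .$$
By Lemma 5 and unique factorization, the generic solutions are $x'_i=x_{\alpha(i)}$, where $\alpha$ is an automorphism of $H$ that preserves $\{h_1,h_2\}$. Some such $\alpha$ moves $h_1$ if and only if $H_1\cong H_2$. Choose $\lambda=\lambda_{z_1h_1}$ and apply Proposition 1 and Lemma 1. ∎

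## 5 GRAPHS WITH RESTRICTED GALOIS GROUPS

The *excess* of a graph is
$$k=\sum_{i\in V}\max\bigl(0,\,|\mathit{Pa}(i)|-1\bigr),$$
where $\mathit{Pa}(i)$ is the set of parents of $i$. A rooted tree with $k$ additional directed edges has excess $k$. The proofs for this section are in Appendix A.

**Theorem 2.** *In an acyclic mixed graph of excess $k$, every coefficient of finite degree has degree at most $2^{k+1}$. For every $k\geq 0$, there is a rooted tree with $k$ additional directed edges, together with a set of bidirected edges, in which some coefficient has degree $2^{k+1}$ and the full symmetric group as its Galois group.*

For $k=0$, this recovers the bound of Gupta and Bläser (2024). The group $S_n$ is solvable exactly for $n\le4$, so we obtain a sharp threshold.

**Corollary 3.** *All coefficients of finite degree in all acyclic mixed graphs of excess $k$ have formulas by radicals if and only if $k\le1$.*

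Small depth restricts the group in a different way.

**Theorem 3.** *Let $\lambda$ be a coefficient of finite degree in an acyclic mixed graph of depth one. Any two roots of its minimal polynomial are exchanged by some element of its Galois group.*

By Theorems 2 and 3, the cyclic group of order three occurs neither for in-degree one nor for depth one. So the graphs of in-degree at most $a$ and depth at most $b$ realize all finite transitive groups if and only if $a\ge2$ and $b\ge2$.

## 6 EXAMPLES

### 6.1 An Identifiable Graph That Needs a Cube Root

Take a $1$-wire $u$, two linked $2$-wires $w,\bar w$, and constants $o_1,o_2$. Place multipliers on $(u,u;w,o_2)$ and $(u,o_1;\bar w,o_2)$. With $z_1$ and $z_2$, the graph has 21 nodes. Its equations reduce to
$$\operatorname{val}(u)^2=\operatorname{val}(w),\qquad\operatorname{val}(u)=\operatorname{val}(\bar w)=1/\operatorname{val}(w),$$
so $\operatorname{val}(u)^3=1$. The only real solution is the true one. By Lemma 1, $\omega_{z_1u}^3$ lies in $K$, while $\omega_{z_1u}$ does not. The coefficient
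$$\lambda_{z_1u}=(\sigma_{z_1u}-\omega_{z_1u})/\sigma_{z_1z_1}$$
is thus identified by a real cube root. No method that returns rational formulas or square roots can identify it.

### 6.2 An Identifiable Effect without a Formula by Radicals

For $\Gamma=S_5$, five inputs and five anchors with the equations (7) and (10) suffice. The equations (7) reveal the set $\{x_1,\dots,x_5\}$ as the roots of a quintic whose coefficients are rational in $\Sigma$. The equations (10) reveal the order of these five numbers. So the effect of $z_1$ on each input is found by selecting the root of the appropriate rank and applying (5). The quintic has Galois group $S_5$, so this root cannot be expressed by radicals.

## 7 CONCLUSIONS

With two parents per node and depth two, an identifiable effect can have any finite transitive Galois group. A complete identification method for this class cannot restrict its output to radicals, and it has to distinguish real from complex solutions. Close to trees, the degree stays small, and radicals always suffice for effects of finite degree up to one additional edge.

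Several questions remain open. We have not constructed a graph of in-degree two in which *all* coefficients are identifiable and one has a nonsolvable group. Corollary 2 is only a lower bound, and we do not know the exact complexity of identification for in-degree two. It would also be interesting to determine exactly which groups occur at depth one.

## A MISSING PROOFS

We use the following reduction in both proofs. Since $L=K(\Lambda)$, there is a transcendence basis $\mathcal T$ of $L/K$ that consists of coefficients. Put $K^*=K(\mathcal T)$. Then $L/K^*$ is finite. As $K^*/K$ is purely transcendental, a coefficient of finite degree has the same minimal polynomial and the same Galois group over $K^*$ as over $K$.

### A.1 Proof of Theorem 2

We need two known results. Consider a square polynomial system whose unknowns are divided into groups, such that each equation has degree at most one in each group. An *assignment* maps every equation to a group that it involves, so that each group receives as many equations as it has unknowns.

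**Multihomogeneous Bézout bound** (Morgan and Sommese, 1987). In characteristic zero, the number of isolated solutions is at most the number of assignments. If all monomials allowed by the involved groups have generic coefficients, the two numbers are equal and no solution has a zero coordinate.

**Galois groups of general systems** (Esterov, 2019). Let $A_1,\dots,A_N\subseteq\mathbb Z^N$ be finite sets that contain $0$ and together generate $\mathbb Z^N$. Suppose that, for $0<j<N$, any $j$ of them span a space of dimension greater than $j$. Then the Galois group of the system with supports $A_1,\dots,A_N$ and indeterminate coefficients is the full symmetric group on its solutions with nonzero coordinates.

*Upper bound.* Regard (2) as a system over $K^*$ whose unknowns are the coefficients outside $\mathcal T$. Group the unknowns by the node that their edge enters.

We first show that the Jacobian at $\Lambda$ has full column rank. Let $W$ be a kernel vector over $L$, written as a matrix supported on $D$ and zero on $\mathcal T$. Then
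$$W^T\Sigma(I-\Lambda)+(I-\Lambda)^T\Sigma W$$
vanishes at all missing edges. So we can define an $\mathbb R$-derivation $\partial$ of $L$ by setting $\partial\Lambda=W$ and letting $\partial\Omega$ be the negative of this matrix. Differentiating $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$ gives $\partial\Sigma=0$. Thus $\partial$ vanishes on $K^*$, and hence on its finite extension $L$. So $W=0$.

Choose a square subsystem with nonsingular Jacobian. Form an undirected graph on the nonempty groups, with an edge for each chosen equation that involves two groups. The Jacobian is block diagonal with respect to the connected components, so every block is square and nonsingular. Consider the component containing the given coefficient $\lambda$. If it has $\nu$ groups, it has at most $\nu+k$ unknowns, and therefore at most $\nu+k$ edges. Its cycle space over $\mathbb F_2$ has dimension at most $k+1$.

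Two assignments for this component give every group the same number of equations. So the edges on which they differ meet every group an even number of times, and form an element of the cycle space. Hence there are at most $2^{k+1}$ assignments. All $K^*$-conjugates of the true coefficients of the component are nonsingular, and thus isolated, solutions of its equations. The Bézout bound gives $[K^*(\lambda):K^*]\le2^{k+1}$.

*Sharpness.* Take a node $m$ with $k+1$ parents, and nodes $a_0,b_0,\dots,a_k,b_k$ with one parent each. All these parents are distinct new nodes, and each is a child of a common root $0$. This is a rooted tree with $k$ additional edges. For $k=2$ it has 17 nodes. The missing edges are the pairs of $0$ and one of its children, and the $k+1$ triangles
$$\{m,a_t\},\quad\{a_t,b_t\},\quad\{b_t,m\}\qquad(t=0,\dots,k).$$

A missing edge $\{0,s\}$ only says that $\lambda'_{0s}=\sigma_{0s}/\sigma_{00}$. The triangles give $N=3(k+1)$ equations in the $N$ other coefficients. Up to signs, the coefficients in the equation of $\{i,j\}$ are the $\sigma_{st}$ with $s\in\{i\}\cup\mathit{Pa}(i)$ and $t\in\{j\}\cup\mathit{Pa}(j)$. No entry of $\Sigma$ is used twice.

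An assignment gives one edge of each triangle to each of its three nodes. There are two ways to do so per triangle, so there are $2^{k+1}$ assignments. A generic symmetric matrix $\Sigma$ therefore admits exactly $2^{k+1}$ complex solutions. In particular, the map (1) has dense image, and the $\sigma_{st}$ are algebraically independent in $K$.

We check Esterov's conditions. The supports contain $0$, and together they contain all unit vectors. Take $j$ triangle edges with $0<j<N$. Their supports span a space whose dimension is the total number of parents of the nodes that they touch.

- If they do not touch $m$, this dimension is $2j>j$.
- Otherwise, let them touch $\nu$ other nodes and contain $f$ complete triangles. Then $j\le\nu+f$ and $f\le k$, while the dimension is $\nu+k+1>j$.

So the Galois group of the system is $S_n$ with $n=2^{k+1}$. The stabilizer of a solution is a maximal subgroup of $S_n$, so there is no field strictly between $K$ and $L$. Any coefficient outside $K$ therefore generates $L$. It has degree $n$ and Galois group $S_n$. ∎

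### A.2 Proof of Theorem 3

The proof uses the midpoint identity for quadratic maps, which is familiar from the quadratic case of the Jacobian conjecture (see Bass et al., 1982).

Let $Z$ be the set of parentless nodes and $Y=V\setminus Z$. All directed edges go from $Z$ to $Y$, so
$$\Sigma_{ZZ}=\Omega_{ZZ},\qquad\Sigma_{ZY}=\Omega_{ZZ}\Lambda_{ZY}+\Omega_{ZY},$$
$$\Sigma_{YY}-\Sigma_{YZ}\Sigma_{ZZ}^{-1}\Sigma_{ZY}=\Omega_{YY}-\Omega_{YZ}\Omega_{ZZ}^{-1}\Omega_{ZY}.$$
Let $K_0=\mathbb R(\Omega_{ZZ})$, and let $\xi$ be the vector of the $N$ remaining parameters. These identities show that $K^*=K_0(\Phi(\xi))$ for a polynomial map $\Phi$ over $K_0$ of degree at most two. Its components are the entries of the last two right-hand sides and the elements of $\mathcal T$. Since $L/K^*$ is finite, the Jacobian $d\Phi$ has rank $N$ at $\xi$ and at all $K^*$-conjugates of $\xi$.

Let $\lambda'$ be a conjugate of $\lambda$, and extend it to a conjugate $\xi'$ of $\xi$. Put $\mu=(\xi+\xi')/2$ and $\delta=(\xi-\xi')/2$, and let $s$ be a new indeterminate. Because $\Phi$ has degree at most two,
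$$\Phi(\mu+s\delta)-\Phi(\mu-s\delta)=2s\,d\Phi_\mu(\delta)=s\bigl(\Phi(\xi)-\Phi(\xi')\bigr)=0. \tag{11}$$

Let $P_s$ be the prime ideal of polynomials over $K_0$ that vanish at $(\mu+s\delta,\mu-s\delta)$. Let $P_1$ be the corresponding ideal of $(\xi,\xi')$. Setting $s=1$ shows that $P_s\subseteq P_1$, and also that $d\Phi$ has rank $N$ at $\mu-s\delta$. By (11), the point $\mu-s\delta$ is then algebraic over $K_0(\mu+s\delta)$. So $P_s$ has dimension at most $N$, while $P_1$ has dimension exactly $N$. Hence $P_s=P_1$.

The substitution $s\mapsto-s$ shows that this ideal is invariant under exchanging its two blocks of variables. So $K_0(\xi,\xi')$ has a $K_0$-automorphism that exchanges $\xi$ and $\xi'$. It fixes $K^*$, because $\Phi(\xi)=\Phi(\xi')$. Extended to the algebraic closure, it gives an element of the Galois group that exchanges $\lambda$ and $\lambda'$. By transitivity, any two roots can be exchanged. ∎
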